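# The clearing time of distributed implementations for the minimum cost flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aeyels and De Smet obtain a minimum cost flow as the equilibrium of a feedback system in which each arc observes only the levels at its two ends, and the inflow is unknown. It is shown here that, when the flows are bounded, there are networks on which every such system is slow. We consider the worst-case time needed to remove a large imbalance while the inflow uses at most a fraction $\theta<1$ of the capacities, divided by the time needed under centralized control. For a path with arbitrary capacities we determine the infimum of this ratio exactly. The lower bound holds for every memoryless monotone law that uses the same information and has an equilibrium for each strictly feasible inflow. Linear multiplier functions approach it.

Over trees with $N$ nodes, the supremum of the optimal ratio is exactly $1+q+\dots+q^{L-1}$, where $q=2/(1-\theta)$ and $L=\lfloor\log_2N\rfloor$. For fixed $\theta$ it therefore grows like $N^{\log_2 q}$, with an exponent that is unbounded as $\theta\to1$. For arbitrary connected networks we construct a distributed implementation that loses at most $(1+\theta)/2$ in this exponent, whatever the capacities and the convex costs. Non-distributed implementations have a ratio arbitrarily close to one.

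## 1 Introduction

This paper asks how fast the distributed implementation of the minimum cost flow problem proposed by Aeyels and De Smet [1] can be made. Their system contains one free increasing function per node, and they prove convergence for strictly convex costs under mild conditions on these functions. When the flows have hard bounds, the network has a natural time scale. One may then hope to choose the free functions so that the system recovers from a large disturbance about as fast as the capacities allow. We show that this is impossible in general, and we determine the unavoidable loss on every path and its worst case over trees.

The clearing time is defined in section 2 and expressed through limit trajectories in section 3. Section 4 gives a lower bound on paths, valid for a class of memoryless monotone laws that contains all distributed implementations of [1]. Section 5 shows that this bound is exact. In section 6 we obtain an upper bound for all connected networks, polynomial in the number of nodes at fixed load. It is sharp for trees, while for networks with cycles a gap of $(1+\theta)/2$ in the exponent remains. Section 7 shows that the loss disappears if the implementation need not be distributed. Earlier work, in particular on back-pressure routing [18] and the total variation flow [6, 13], is discussed in section 8.

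## 2 Problem formulation

We are given a connected network with node set $\mathcal N=\{1,\dots,N\}$, $N\ge2$. The column of the incidence matrix $A$ belonging to an arc has a $1$ at its start node and a $-1$ at its end node. Arc $k$ has a capacity $c_k>0$ and a convex, lower semicontinuous cost $U_k$, which is finite on $(-c_k,c_k)$ and $+\infty$ outside $[-c_k,c_k]$. This includes linear costs with hard bounds. The role of $U_k'^{-1}$ in [1] is played by the possibly set-valued map
$$\phi_k(\xi)\triangleq\arg\max_y\,\bigl(\xi y-U_k(y)\bigr).$$
It is nondecreasing, takes every value in $(-c_k,c_k)$, and tends to $\pm c_k$ as $\xi\to\pm\infty$.

The levels $x$, measured from their nominal values, and the inflow $b$ belong to $\mathcal H\triangleq\{x\in\mathbb R^N:\sum_ix_i=0\}$. They satisfy
$$\dot x(t)=b(t)-Ay(t),\qquad |y_k(t)|\le c_k. \tag{1}$$
An *implementation* is a feedback law
$$y_k\in\phi_k\bigl(\tilde\lambda_i(x)-\tilde\lambda_j(x)\bigr),\qquad\text{for the arc $k$ from $i$ to $j$}, \tag{2}$$
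where $\tilde\lambda:\mathbb R^N\to\mathbb R^N$ is continuously differentiable, does not depend on $b$, and satisfies the conditions of [1, section 8.2]:

(C′) the symmetric part of the Jacobian of $\tilde\lambda$ is positive semi-definite and is singular only at isolated points, and $\max_{i,j}|\tilde\lambda_i-\tilde\lambda_j|$ is radially unbounded on each hyperplane $\sum_ix_i=C$.

Solutions are absolutely continuous and satisfy (1) and (2) almost everywhere. They exist for all $t\ge0$ [9].

The implementation is *distributed* if $\tilde\lambda_i(x)=\bar\lambda_i(x_i)$. By [1, section 8.3], (C′) then means that $\bar\lambda_i'>0$ and that either all $\bar\lambda_i$ are unbounded above, or all are unbounded below, or all but one are onto. It is *linear* if $\bar\lambda_i(x_i)=x_i/m_i$ with weights $m_i>0$, which can be viewed as cross-sections of tanks.

For $S\subset\mathcal N$ write $x_S\triangleq\sum_{i\in S}x_i$, and similarly for other vectors. Let $c(S)$ be the total capacity of the arcs between $S$ and its complement. On $\mathcal H$ we use the norm
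$$\|x\|\triangleq\max_{\emptyset\ne S\subsetneq\mathcal N}\frac{|x_S|}{c(S)} .$$
By the max-flow min-cut theorem, $\|x\|\le1$ if and only if $x=Ay$ for some $y$ with $|y_k|\le c_k$. We fix a *load* $\theta\in[0,1)$ and allow all measurable inflows with $\|b(t)\|\le\theta$. The lower bounds will use only constant inflows.

The *clearing time* $\tau$ of a feedback law is the infimum of the numbers $T\ge0$ for which
$$\lim_{R\to\infty}\ \sup\frac{\|x(Rt)\|}{R}=0,\qquad\forall t\ge T,$$
where the supremum is over all allowed inflows and all solutions with $\|x(0)\|\le R$.

Every law has $\tau\ge1/(1-\theta)$. Indeed, take $u$ and $S$ with $\|u\|=1$ and $u_S=c(S)$, and set $x(0)=Ru$ and $b=\theta u$. Then $\dot x_S\ge-(1-\theta)c(S)$. Since centralized laws approach this value (section 7), we call
$$\rho\triangleq(1-\theta)\tau$$
the *slowdown* of the law. Throughout,
$$\gamma\triangleq\frac{1+\theta}{1-\theta},\qquad q\triangleq1+\gamma=\frac2{1-\theta},\qquad L\triangleq\lfloor\log_2N\rfloor .$$

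*Remark 1.* Arbitrary finite bounds on the flows reduce to symmetric ones by subtracting the vector $y^0$ of midpoints. The load then refers to $b-Ay^0$.

## 3 Dynamical system description for a large imbalance

Let $R_n\to\infty$, and let $x^n$ be solutions with $\|x^n(0)\|\le R_n$. Since $\|\dot x^n\|\le1+\theta$, the functions
$$z^n(s)\triangleq\frac1{R_n}\,x^n\!\left(\frac{R_n(s-1)}{1+\theta}\right),\qquad s\ge1,$$
are $1$-Lipschitz. A subsequence therefore converges locally uniformly, and we call its limit $z$ a *limit trajectory*. It satisfies
$$|z_S(s)|\le s\,c(S),\qquad\forall S\subset\mathcal N,\ \forall s\ge1. \tag{3}$$
Let $s^*$ be the infimum of the times from which all limit trajectories vanish. By the compactness just noted, $s^*=1+(1+\theta)\tau$, and thus
$$\rho=\frac{s^*-1}{q-1}. \tag{4}$$

For a linear implementation, the following holds for almost every $s$ and all $\emptyset\ne S\subsetneq\mathcal N$:
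$$\frac{z_i(s)}{m_i}>\frac{z_j(s)}{m_j}\ \text{ for all adjacent } i\in S,\ j\notin S\quad\Longrightarrow\quad z_S'(s)\le-\frac{c(S)}\gamma . \tag{5}$$
To see this, note that for a given $S$ the premise holds on an open set of times. On any compact interval in this set, the multiplier differences across the cut tend to infinity uniformly as $n\to\infty$. The flow leaving $S$ then tends to $c(S)$, so that $\dot x^n_S\le-(1-\theta)c(S)+o(1)$. Integrating and passing to the limit gives (5).

The costs do not appear in (3) and (5). Both properties also hold for $-z$, as one sees by taking complements.

We will repeatedly use the following fact. Almost everywhere, the maximum or minimum of finitely many Lipschitz functions has the same derivative as each function attaining it. For instance, $P\triangleq\sum_i\max(z_i,0)=\max_Sz_S$ is attained at $S=\{i:z_i>0\}$. For a linear implementation, (5) therefore gives
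$$P'\le-\frac1\gamma\min_kc_k\qquad\text{almost everywhere on }\{P>0\}. \tag{6}$$

## 4 A lower bound on paths

In this section and the next, the network is a path and arc $k$ leads from node $k$ to node $k+1$. Capitals denote partial sums: $X_k\triangleq x_1+\dots+x_k$, and likewise $B_k$ and $Z_k$. These vanish for $k=0$ and $k=N$. We have
$$\dot X_k=B_k-y_k,\qquad \|x\|=\max_{0<k<N}\frac{|X_k|}{c_k}.$$

### 4.1 Monotone local laws

A *monotone local law* is a feedback $y_k\in f_k(x_k,x_{k+1})\subset[-c_k,c_k]$ such that

(F1) if $u\ge u'$, $v\le v'$ and $(u,v)\ne(u',v')$, then no element of $f_k(u,v)$ is smaller than an element of $f_k(u',v')$,

(F2) for each $y$ with $|y_k|<c_k$ for all $k$, there is a $\xi\in\mathbb R^N$ with $y_k\in f_k(\xi_k,\xi_{k+1})$ for all $k$,

(F3) each initial state and constant inflow admit a solution on $[0,\infty)$.

Condition (F2) says that every constant inflow with $\|b\|<1$ has an equilibrium in $\mathbb R^N$. Neither continuity of the $f_k$ nor uniqueness of solutions is assumed. The $f_k$ may depend on $\theta$ and on all capacities and costs.

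Every distributed implementation is a monotone local law. Only (F2) needs an argument. Choose $\lambda$ with $y_k\in\phi_k(\lambda_k-\lambda_{k+1})$ for all $k$. In each of the three cases listed in section 2, a common constant can be added to the $\lambda_i$ so that every $\lambda_i$ lies in the image of $\bar\lambda_i$.

We test all laws with the same data:
$$X_k(0)=Rc_k,\qquad B_k=\theta c_k,\qquad 0<k<N. \tag{7}$$
A limit trajectory arising from (7) satisfies
$$Z_k(1)=c_k,\qquad -c_k/\gamma\le Z_k'\le c_k . \tag{8}$$
Ideally every arc would send to the right. An arc lying between two larger partial sums, however, has a shortage on its left and a surplus on its right. The next proposition shows that it can then be forced to send to the left at full rate.

**Proposition 1.** *Let $z$ be a limit trajectory of a monotone local law arising from (7). Let $0\le a<d\le N$, and let $0\le w\le c_j$ for all $a<j<d$. If $Z_a(s)\ge ws$ and $Z_d(s)\ge ws$ on $[1,\sigma]$, then $Z_j(s)\ge ws$ on $[1,\sigma]$ for all $a<j<d$.*

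See section A.1 for the proof.

### 4.2 Accumulation of the delays

Split the path by deleting an arc of least capacity. Split each part in the same way, and continue until only single nodes remain. The intervals of nodes that occur, including the whole path, will be called *blocks*. Each arc $k$ splits one block into a left block $I_k^-$ and a right block $I_k^+$, and all arcs inside these have capacity at least $c_k$.

Starting from the smallest blocks, define
$$\sigma_k^\pm\triangleq\max\left(\{1\}\cup\left\{\frac{q\,c_j\sigma_j}{c_j+\gamma c_k}: j\text{ an arc inside }I_k^\pm\right\}\right),\qquad \sigma_k\triangleq\min(\sigma_k^-,\sigma_k^+). \tag{9}$$
Set $\bar\sigma\triangleq\max_k\sigma_k$ and
$$h_k(s)\triangleq c_k\min\left(s,\ \frac{q\sigma_k-s}\gamma\right).$$
The function $h_k$ equals $c_ks$ until $s=\sigma_k$. It then falls with slope $-c_k/\gamma$ and crosses zero at $q\sigma_k$. If $c_j\ge c_k$, then
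$$h_j(s)\ge c_ks\ \text{ for } s\le\frac{qc_j\sigma_j}{c_j+\gamma c_k},\qquad h_j(s)\le c_ks\ \text{ for } s\ge\frac{qc_j\sigma_j}{c_j+\gamma c_k}. \tag{10}$$

We claim that every limit trajectory arising from (7) satisfies $Z_k\ge h_k$ on $[1,\infty)$. By (8), it is enough to show that $Z_k(s)\ge c_ks$ on $[1,\sigma_k]$. This is trivial if $\sigma_k=1$.

Suppose that $\sigma_k>1$ and that the claim holds for the arcs inside $I_k^-$ and $I_k^+$. By (9) and (10), there are arcs $a$ inside $I_k^-$ and $d$ inside $I_k^+$ with
$$Z_a(s)\ge h_a(s)\ge c_ks,\qquad Z_d(s)\ge h_d(s)\ge c_ks,\qquad \forall s\in[1,\sigma_k].$$
All arcs between $a$ and $d$ have capacity at least $c_k$. Proposition 1 with $w=c_k$ now proves the claim for $k$.

It follows that $z(s)\ne0$ for $s<q\bar\sigma$, and that $\|z(\bar\sigma)\|\ge\bar\sigma$. In view of (4), we have proved:

**Theorem 1.** *On a path, every monotone local law, and in particular every distributed implementation, has slowdown*
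$$\rho\ge\frac{q\bar\sigma-1}{q-1}.$$
*For the data (7), the imbalance $\|x\|$ first grows from $R$ to at least $(\bar\sigma-o(1))R$, as $R\to\infty$.*

**Example 1.** Let $0<\varepsilon<1$ and $c_k=\varepsilon^{\nu(k)}$, where $2^{\nu(k)}$ is the largest power of two dividing $k$. The capacities are
$$1,\ \varepsilon,\ 1,\ \varepsilon^2,\ 1,\ \varepsilon,\ 1,\ \varepsilon^3,\ \dots$$
The set $\{1,\dots,2^L\}$ is a block, and it is split repeatedly into halves. For $k<2^L$ with $\nu(k)\ge1$, both $I_k^-$ and $I_k^+$ contain an arc $j$ with $\nu(j)=\nu(k)-1$. Hence (9) gives
$$\bar\sigma\ge\left(\frac q{1+\gamma\varepsilon}\right)^{L-1}. \tag{11}$$
The right hand side tends to $q^{L-1}$ as $\varepsilon\to0$. For each fixed $\varepsilon$ it already grows like a positive power of $N$, while the capacities differ by a factor of at most $N^{\log_2(1/\varepsilon)}$.

## 5 Optimal implementation on a path

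The recursion (9) also indicates how to choose the weights. Each arc should respond to the side whose transient ends first, and this is achieved by giving that side much smaller tanks.

For each arc $k$, let $J_k$ be one of the blocks $I_k^\pm$ that attains the minimum in (9). Order the nodes so that, for every $k$, all nodes of $J_k$ precede all nodes of the other block. Such an order is obtained by concatenation, starting from the smallest blocks. If $\pi(i)$ is the position of node $i$, set
$$m_i\triangleq\eta^{N-\pi(i)},\qquad 0<\eta<1. \tag{12}$$

**Proposition 2.** *There is a constant $C$, independent of $\eta$, such that every limit trajectory of the linear implementation (12) satisfies $|Z_k(q\bar\sigma)|\le C\eta$ for all $k$.*

This is proved in section A.2. It gives $P(q\bar\sigma)=O(\eta)$, so that $s^*\le q\bar\sigma+O(\eta)$ by (6). Together with theorem 1, this solves the design problem on a path.

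**Theorem 2.** *Consider a path with arbitrary capacities and costs as in section 2. The infimum of the slowdown over all monotone local laws equals its infimum over the linear implementations, and both are equal to*
$$\frac{q\bar\sigma-1}{q-1},$$
*with $\bar\sigma$ given by (9).*

*Remark 2.* The choice of the weights matters. For $c_k=\varepsilon^{k-1}$ with $\varepsilon<1/3$ we have $\bar\sigma=1$, so the optimal slowdown is $1$. Now take all $m_i=1$ and the data (7), and set $\kappa=q/(1+3\gamma\varepsilon)>1$. Proposition 1 with $w=0$ gives $Z_j\ge0$ for all $j$. If $Z_{k-1}=c_{k-1}s$ on $[1,\kappa^{k-2}]$, then (8) gives $Z_{k-1}\ge3c_ks$ on $[1,\kappa^{k-1}]$. On that interval
$$z_k-z_{k+1}=2Z_k-Z_{k-1}-Z_{k+1}<0,$$
so arc $k$ saturates to the left and $Z_k=c_ks$. By induction $s^*\ge q\kappa^{N-2}$.

## 6 General networks

The proof of proposition 2 rests on a maximum principle for partial sums, which is special to paths. For other networks we arrange the nodes in layers that are cleared one after another.

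### 6.1 The weights

Consider a partition of $\mathcal N$ into layers $\mathcal N_1,\dots,\mathcal N_{L+1}$, where $\mathcal N_{L+1}$ is a single node and the other layers may be empty. Set $K_r\triangleq\mathcal N_r\cup\dots\cup\mathcal N_{L+1}$. For $v\in\mathcal N_r$ with $r\le L$, let
$$\mu_v\triangleq\min\{c(S):S\cap K_r=\{v\}\}>0 .$$
We want the nodes of a layer to be able to discharge into the later layers simultaneously. For $\alpha\in(0,1]$, this is expressed by the condition

(E) $c(S)\ge\alpha\,\mu_{S\cap\mathcal N_r}$ whenever $r\le L$ and $S\cap K_{r+1}=\emptyset$.

**Proposition 3.** *Every tree has a partition satisfying (E) with $\alpha=1$. Every connected network has one with $\alpha=1/2$.*

Section A.3 contains the proof. Given such a partition, assign weight $1$ to the node of $\mathcal N_{L+1}$, and set
$$m_v\triangleq\eta^{L+1-r}\mu_v,\qquad v\in\mathcal N_r,\ r\le L.$$
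Fix $\delta\in(0,1)$, and take $\eta>0$ so small that
$$m_{\mathcal N\setminus K_r}\le\delta\,m_v,\qquad\forall v\in\mathcal N_r,\ \forall r\le L+1. \tag{13}$$
These weights depend neither on the costs nor on $\theta$.

### 6.2 The clearing time

For a limit trajectory $z$, set
$$\Lambda\triangleq\max_i\frac{|z_i|}{m_i},\qquad w(s)\triangleq\frac{\Lambda(s)}s .$$
The following argument applies at almost every $s$ with $\Lambda(s)>0$. Replacing $z$ by $-z$ if necessary, we may assume that $S\triangleq\{i:z_i(s)=\Lambda(s)m_i\}$ is nonempty. It is a proper subset because $z\in\mathcal H$, and it satisfies the premise of (5). Since $\Lambda m_S=z_S$ and $\Lambda'm_S=z_S'$ at time $s$, (5) and (3) give
$$-\gamma\Lambda'\ge\frac{c(S)}{m_S}\ge w. \tag{14}$$

Let $\mathcal N_r$ be the last layer that meets $S$, and pick $v\in S\cap\mathcal N_r$. By (13), every set $S'$ with $S'\cap K_r=\{v\}$ satisfies
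$$z_{S'}\ge(1-\delta)\Lambda m_v>0 .$$
If $r=L+1$, then $S'=\mathcal N$ is such a set, which contradicts $z\in\mathcal H$. Hence $r\le L$. Choosing $S'$ with $c(S')=\mu_v$ and using (3), we find
$$w\le p_r\triangleq\frac{\eta^{r-L-1}}{1-\delta}.$$
Furthermore $m_S\le(1+\delta)m_{S\cap\mathcal N_r}$ by (13), so that (E) gives
$$\frac{c(S)}{m_S}\ge\beta p_r,\qquad\text{with }\beta\triangleq\alpha\,\frac{1-\delta}{1+\delta}.$$
We combine this with (14) and the identity $sw'=\Lambda'-w$. At almost every $s$ with $w(s)>0$, there is an $r\le L$ such that
$$w\le p_r\qquad\text{and}\qquad-\gamma s\,w'\ge\gamma w+\max(w,\beta p_r). \tag{15}$$
In particular, $w$ decreases strictly while it is positive, and it stays at zero once it has reached zero.

Consider the Lyapunov function
$$V(w)\triangleq\sum_{r=1}^L\int_0^{\min(w,p_r)}\frac{\gamma\,du}{\gamma u+\max(u,\beta p_r)} .$$
Every term is nonincreasing along the trajectory. Almost everywhere on $\{w>0\}$, the term selected by (15) has derivative at most $-1/s$. Therefore $w(s)>0$ implies $\ln s\le V(w(1))$. Each integral is at most
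$$\int_0^{\beta p_r}\frac{\gamma\,du}{\gamma u+\beta p_r}+\int_{\beta p_r}^{p_r}\frac{\gamma\,du}{qu}=\ln q+\frac{1+\theta}2\ln\frac1\beta .$$
Consequently $s^*\le\bigl(q\beta^{-(1+\theta)/2}\bigr)^L$. Letting $\delta\to0$ and applying proposition 3 leads to the following result.

**Theorem 3.** *For arbitrary capacities and costs as in section 2, the infimum of the slowdown over the linear implementations is at most*
$$\frac{q^L-1}{q-1}\quad\text{on a tree},\qquad\qquad\frac{\bigl(2^{(1+\theta)/2}q\bigr)^L-1}{q-1}\quad\text{on any connected network}.$$

### 6.3 The worst network

For a given network, let $\rho^*$ be the infimum of the slowdown over all distributed implementations, linear or not. Theorem 3 bounds $\rho^*$ from above. Theorem 1 and (11) bound it from below on the paths of example 1. As $\varepsilon\to0$, the two bounds for trees meet.

**Theorem 4.** *Let $N\ge2$ and $\theta\in[0,1)$. The supremum of $\rho^*$ over all trees with $N$ nodes equals*
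$$1+q+\dots+q^{L-1},\qquad q=\frac2{1-\theta},\quad L=\lfloor\log_2N\rfloor,$$
*and it is approached by paths, whatever their costs. For fixed $\theta$, the supremum over all connected networks with $N$ nodes is at least of order $N^{\log_2q}$ and at most of order $N^{\log_2q+(1+\theta)/2}$.*

If $N$ is a power of two, the value for trees is $N-1$ without inflow and $(N^2-1)/3$ at half load.

## 7 Non-distributed implementation

We now show that the loss comes from the restriction $\tilde\lambda_i(x)=\bar\lambda_i(x_i)$, and not from the form (2) or from ignorance of $b$. We smooth the polyhedral norm in the manner of [5]. Let $p\ge2$ be even, choose $\omega>0$ with $\omega|x|_2\le\|x\|$ on $\mathcal H$, and set
$$W(x)\triangleq\sum_{\emptyset\ne S\subsetneq\mathcal N}\left(\frac{x_S}{c(S)}\right)^p+(\omega|x|_2)^p,\qquad\tilde\lambda\triangleq\nabla W .$$
The polynomial $W$ is convex, and its Hessian is positive definite for $x\ne0$. If $x$ and $\bar x$ have the same sum, convexity gives
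$$W(x)-W(\bar x)\le(x-\bar x)^T\tilde\lambda(x)\le|x-\bar x|_1\max_{i,j}|\tilde\lambda_i(x)-\tilde\lambda_j(x)| .$$
Since $W$ grows superlinearly, (C′) holds.

On $\mathcal H$ we have $\|x\|\le W^{1/p}\le2^{N/p}\|x\|$. Put $G\triangleq\sum_kc_k|(A^T\tilde\lambda(x))_k|$, so that $\tilde\lambda(x)^Tu\le G\|u\|$ for all $u\in\mathcal H$. Taking $u=x$ and using $\tilde\lambda(x)^Tx=pW$, we obtain $G\ge pW^{1-1/p}$.

Let $0<\delta<1-\theta$. Because the $\phi_k$ saturate, $\tilde\lambda^TAy\ge(1-\delta)G$ whenever $G$ is large enough. Hence, outside a bounded set,
$$\dot W=\tilde\lambda^T(b-Ay)\le-(1-\theta-\delta)G,\qquad\frac d{dt}W^{1/p}\le-(1-\theta-\delta).$$
Since $\delta$ is arbitrary, $\tau\le2^{N/p}/(1-\theta)$. Letting $p\to\infty$ gives:

**Theorem 5.** *On every connected network, the infimum of the slowdown over all implementations equals $1$.*

## 8 Relation with earlier work

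With zero costs, a linear implementation is a single-commodity fluid version of weighted back-pressure routing [18]. Como, Lovisari and Savla [8] prove that monotone distributed routing achieves maximal throughput. Robustness and asymptotic optimality of saturated decentralized controllers are established in [3, 4]. These results, like those of [1], concern stability and the limiting flow. Optimal draining by centralized control goes back at least to Hajek and Ogier [11]. Limitations of local feedback are known for linear systems with variance criteria [2]. We know of no earlier determination of the best clearing time over a class of nonlinear local laws for the problem considered here.

With zero costs and $\theta=0$, the variables $x_i/m_i$ follow the total variation flow on a weighted graph with vertex measure $m$. By scale invariance, $\rho$ is then the largest ratio of the extinction time to the dual norm of the initial state. The dual norm is a known lower bound for the extinction time, and upper bounds are known in terms of Poincaré constants, which depend on the capacities [6, 16]. Kirisits, Scherzer and Setterqvist [13] show that on graphs the flow may differ from total variation regularization. All of these works fix the measure. Theorems 2–4 optimize over it. They show that every connected weighted graph has a vertex measure with ratio at most $N^{3/2}$, and that on certain paths a ratio of order $N$ occurs for every measure.

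Several tools are borrowed. Comparison with a steady profile is standard for monotone systems. The blocks of section 4 form a Cartesian tree [19], and (9) can be seen as a weighted variant of the recursion for the Strahler number [10]. The layers for trees are the usual centroid ranking (see [12]). The removal of a constant fraction of the nodes per layer was suggested by elimination methods for Laplacian systems [14].

## 9 Conclusion

Under hard bounds on the flows, no choice of the free functions makes the distributed implementation of [1] uniformly fast. On each path the optimal clearing time is given by the recursion (9), and no other monotone local law improves on it. Over trees, the worst optimal slowdown is $1+q+\dots+q^{L-1}$. On all connected networks, suitable linear functions keep the slowdown polynomial in $N$ at fixed load.

Two questions remain open. We do not know whether cycles can raise the exponent above $\log_2q$. The lower bound also does not cover laws that are non-monotone, have memory, or observe more than the two ends of an arc.

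## A Appendix

### A.1 Proof of proposition 1

We may assume that $w<c_j$ for all $a<j<d$, since the general case follows by approaching $w$ from below. Set
$$\hat y_j\triangleq\theta c_j-(1+\theta)w\in(-c_j,c_j),\qquad a<j<d,$$
and $\hat y_j\triangleq0$ on the other arcs. Let $\xi$ be a state realizing $\hat y$, as in (F2), and let $\Xi_j$ be its partial sums.

Let $z^n\to z$ be the rescaled solutions, and define
$$H_j(s)\triangleq Z^n_j(s)-\frac{\Xi_j}{R_n}-ws,\qquad H\triangleq\min_{a\le j\le d}H_j .$$
By (7), the hypothesis and uniform convergence, there are numbers $\epsilon_n\to0$ such that $H(1)\ge-\epsilon_n$, and $H_a,H_d\ge-\epsilon_n$ on $[1,\sigma]$.

Consider a time $s\le\sigma$ with $H(s)<-\epsilon_n$, and let $j$ be the smallest index attaining the minimum. Then $a<j<d$, $H_j<H_{j-1}$ and $H_j\le H_{j+1}$. At the corresponding original time, these inequalities read
$$x^n_j<\xi_j,\qquad x^n_{j+1}\ge\xi_{j+1}.$$
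Condition (F1) gives $y_j\le\hat y_j$. For almost every such $s$, therefore,
$$H'=H_j'=\frac{\theta c_j-y_j}{1+\theta}-w\ge0 .$$
It follows that $H\ge-\epsilon_n$ on $[1,\sigma]$. Letting $n\to\infty$ proves the proposition.

### A.2 Proof of proposition 2

We work on $[1,\bar s]$, with $\bar s\triangleq q\bar\sigma$, and use only (3) and (5). On this interval $|z_i|\le D\triangleq2\bar s\max_kc_k$. Put $\delta\triangleq ND\eta$.

The *ends* of a block $\{a+1,\dots,d\}$ are the indices $a$ and $d$. An end is either $0$, or $N$, or an arc whose capacity is at most that of every arc inside the block.

*Step 1.* Fix an arc $k$, and let $a$ be the end of $J_k$ other than $k$. Let $\hat Z$ be the maximum of $Z_j$ over the arcs inside $J_k$ and its two ends. We construct a Lipschitz function $Q$ with
$$\hat Z-\delta\le Q\le\hat Z,\qquad Q'\le-c_k/\gamma\ \text{ almost everywhere on }\{Q>Z_a\}. \tag{16}$$

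Suppose first that $J_k=\{a+1,\dots,k\}$. Set $\ell\triangleq D/m_{k+1}$ and
$$Q\triangleq\max_{a\le j\le k}\bigl(Z_j-\ell\,(m_{a+1}+\dots+m_j)\bigr).$$
By (12), $m_i\le\eta\,m_{k+1}$ for all $i\in J_k$. This gives the first part of (16).

If $Q>Z_a$, the smallest maximizing index $j$ exceeds $a$, and so $z_j/m_j>\ell$. We also have $z_{j+1}/m_{j+1}\le\ell$: for $j<k$ by maximality, and for $j=k$ by the choice of $\ell$. Applying (5) to $S=\{1,\dots,j\}$ gives
$$Q'=Z_j'\le-c_j/\gamma\le-c_k/\gamma .$$

If $J_k$ lies to the right of $k$, reflect the path and change the sign of $z$. This replaces $Z_j$ by $Z_{N-j}$ and preserves (3) and (5), so the same construction applies.

*Step 2.* Put $e_n\triangleq(2^n-1)\delta$. We prove the following statement by induction on $n$.

> Let $I$ be a block with at most $n$ nodes. Let $g$ be a Lipschitz function with $Z_a\le g$ for both ends $a$ of $I$, and with $g'\ge-c_j/\gamma$ almost everywhere for each arc $j$ inside $I$. Then every arc $j$ inside $I$ satisfies
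> $$Z_j\le\max\Bigl(g,\ \max_{i\text{ inside }I}h_i\Bigr)+e_n .$$

There is nothing to prove for a single node. Otherwise, let $k$ be the arc that splits $I$, and let $a$ and $Q$ be as in step 1.

By (3), the partial sums at both ends of $J_k$ are at most $c_ks$. Apply the induction hypothesis to $J_k$ with the function $s\mapsto c_ks$. By the choice of $J_k$ and (10), $h_i(\sigma_k)\le c_k\sigma_k$ for every arc $i$ inside $J_k$. Hence
$$Q(\sigma_k)\le c_k\sigma_k+e_{n-1}=h_k(\sigma_k)+e_{n-1}.$$

Set $g_1\triangleq\max(g,h_k)+e_{n-1}$. Then $g_1'\ge-c_k/\gamma$, and $g_1\ge Z_a$ because $a$ is an end of $I$. By (16), $(Q-g_1)'\le0$ almost everywhere on $\{Q>g_1\}$. It follows that $Q\le g_1$, and thus $Z_k\le g_1+\delta$, on $[\sigma_k,\bar s]$. The latter bound also holds on $[1,\sigma_k]$, where $Z_k\le c_ks=h_k$.

The induction hypothesis now applies to both $I_k^-$ and $I_k^+$ with the function $g_1+\delta$. Since $2e_{n-1}+\delta=e_n$, the statement follows for $I$.

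*Step 3.* Apply the statement to the whole path with $g=0$. Since $h_i(\bar s)\le0$ for all $i$, we obtain $Z_j(\bar s)\le e_N$. The same argument applies to $-z$. The proposition therefore holds with $C=2^NND$.

### A.3 Proof of proposition 3

*Trees.* Every tree has a centroid, that is, a node whose removal leaves components of at most half the size. Let $\mathcal N_{L+1}$ consist of a centroid of the tree. For $r=L,\dots,1$, let $\mathcal N_r$ contain one centroid of each component that remains after removing $K_{r+1}$. These components have at most $N/2^{L+1-r}$ nodes. For $r=1$ they are single nodes, so the layers cover $\mathcal N$.

Let $S\cap K_{r+1}=\emptyset$. No arc joins two of the components $\Gamma$ left by the removal of $K_{r+1}$, and thus $c(S)=\sum_\Gamma c(S\cap\Gamma)$. If $v\in S\cap\mathcal N_r$ lies in $\Gamma$, then $S\cap\Gamma\cap K_r=\{v\}$, so that $c(S\cap\Gamma)\ge\mu_v$. Summing over $v$ gives (E) with $\alpha=1$.

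*General networks.* We use the fractional form of a theorem of Lovász [15] and Cherkassky [7] (see also [17, chapter 73]).

> Let $K$ be a set of at least two nodes in an undirected network with nonnegative capacities, and let $\mu_v=\min\{c(S):S\cap K=\{v\}\}$ for $v\in K$. The paths joining distinct nodes of $K$ can be given nonnegative weights with sum $\frac12\sum_{v\in K}\mu_v$, such that the total weight through each edge is at most its capacity.

The paths ending at $v$ have total weight at most $\mu_v$. By the value of the sum, they have total weight exactly $\mu_v$, for every $v\in K$.

Start with $K_1=\mathcal N$. If $K_r$ is a single node, let $\mathcal N_r$ be empty. Otherwise, apply the theorem to $K=K_r$, and split $K_r$ into two parts so that the total weight of the paths joining different parts is maximal. Moving a single node $v$ to the other part cannot increase this weight. The paths from $v$ to the other part therefore have weight at least $\mu_v/2>0$. In particular, both parts are nonempty. Let $\mathcal N_r$ be a largest part. In both cases set $K_{r+1}\triangleq K_r\setminus\mathcal N_r$.

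We have $1\le|K_{r+1}|\le\max(1,|K_r|/2)$. Hence $K_{L+1}$ is a single node, and we take it as $\mathcal N_{L+1}$.

Finally, let $S\cap K_{r+1}=\emptyset$. Every path from $S\cap\mathcal N_r$ to $K_{r+1}$ uses an arc between $S$ and its complement. These paths have total weight at least $\frac12\mu_{S\cap\mathcal N_r}$, and this weight is at most $c(S)$. This is (E) with $\alpha=1/2$.
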